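# Error accumulation in Tucker-ALS with leverage score sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Leverage score sampling makes each step of alternating least squares (ALS) for Tucker decomposition cheap. Ma and Solomonik showed that, for order $N$ and rank $R$, about $R^{N-1}/(\epsilon^2\delta)$ samples solve one subproblem to relative error $\epsilon$ with probability $1-\delta$. We study a whole run of $I$ sweeps of their algorithm. For fixed $N$, we show that $O\big(R^{N-1}(\log R+I(I+1/\delta)/\epsilon^2)\big)$ samples per subproblem keep the squared residual within a factor $1+\epsilon$ of its initial value. For $N\ge3$, $R=\Omega(\log I)$ and small $\epsilon,\delta$, the second term is necessary whenever it dominates the first, even if the run starts at the unique best Tucker approximation. For $KR^{N-1}$ samples, with $K$ large and suitable ranks, we construct tensors on which the squared residual rises from its global minimum by a factor $\Omega(K^{1/4})$ in $K$ sweeps, and others on which it rises by a factor $e^{\Omega(K)}$ in $O(K^6)$ sweeps. Damping each update removes the $I^2$ term from the sample size.

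## 1 Introduction

Tucker decomposition approximates a tensor by a small core tensor and one factor matrix per mode. The standard way to compute it is ALS, also called higher-order orthogonal iteration (HOOI) [5]. A sweep of HOOI visits the modes in order and replaces one factor matrix and the core by the solution of a rank-constrained least squares problem. The residual never increases.

Exact updates read the entire tensor. Ma and Solomonik [13] instead draw $m$ fibers by leverage score sampling, solve the sampled least squares problem, and truncate the solution to rank $R$. They bound the error of one such update. They also observe that the method can fail from a random start, and propose a better initialization.

A sampled update can increase the residual slightly. One might expect later updates to repair such errors, especially near a good solution, so that a sample size adequate for one sweep would be nearly adequate for many. We show that this fails in the worst case. The updates of the other modes can make each error permanent.

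### 1.1 Our Contributions

Write $m=KR^{N-1}$ and regard $N$ as fixed. We ask only that, with probability $1-\delta$, the final squared residual be at most $1+\epsilon$ times the initial one. Any method that matches HOOI up to a factor $1+\epsilon$ must meet this requirement.

- We show that $K=O(\log R+I(I+1/\delta)/\epsilon^2)$ suffices for every tensor and every initialization. Applying the guarantee of [13] to each subproblem gives $I^3/(\epsilon^2\delta)$ in place of the second term.
- For $N\ge3$, $R=\Omega(\log I)$ and small $\epsilon,\delta$, we show that the second term cannot be improved in any parameter when it dominates $\log R$. The initial point is the higher-order singular value decomposition (HOSVD) of the hard tensor and is also its unique best approximation.
- For large $K$ and suitable ranks, we show that the loss from an optimal start is not bounded by any constant. For $N\geq3$ it can be polynomial in $I/\sqrt K$. When $I$ lies between constant multiples of $K^5$ and $K^6$, it can be exponential in $I/K^5$, even for matrices.
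- We show that averaging the sampled solution with the current one before truncation lowers the sufficient size to $K=O(\log R+I/(\epsilon^2\delta))$.

The lower bounds concern the last iterate of this particular algorithm, which is what it returns. The hard tensors depend on $K$ and $I$.

### 1.2 Organization

Sections 2 and 3 review Tucker-ALS, earlier work and sampling. Section 4 states the main bounds, and Section 5 constructs the hard tensors. Section 6 treats cost and damping, and Section 7 concludes. The main proofs are in Appendices A and B.

## 2 Background

### 2.1 Notation

Tensors are written in calligraphic font. We write $T_{(n)}$ for the mode-$n$ matricization of $\mathcal T$, $\times_n$ for the mode-$n$ product, $\circ$ for the outer product and $\otimes$ for the Kronecker product. A fiber is a vector obtained by fixing all indices but one. The norm $\|\cdot\|$ is the Frobenius or Euclidean norm, and $\|\cdot\|_2$ is the spectral norm. We write $\mathrm{Id}$ for an identity matrix and $\mathbb 1[\cdot]$ for an indicator. Throughout,
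$$d=R^{N-1},\qquad K=m/d .$$

### 2.2 Tucker Decomposition with ALS

Let $\mathcal T\in\mathbb R^{s_1\times\cdots\times s_N}$ with all $s_n\ge R$. A rank-$R$ Tucker decomposition consists of a core $\mathcal C\in\mathbb R^{R\times\cdots\times R}$ and factor matrices $A^{(n)}\in\mathbb R^{s_n\times R}$ with orthonormal columns. Its squared residual is
$$\rho=\|\mathcal T-\mathcal C\times_1A^{(1)}\cdots\times_NA^{(N)}\|^2,$$
and $\rho_*$ denotes the global minimum. The HOSVD [4] takes $A^{(n)}$ to be the $R$ leading left singular vectors of $T_{(n)}$.

The subproblem for mode $n$ is
$$\min_{\operatorname{rank}Z\le R}\|PZ-B\|^2,\qquad P=\bigotimes_{k\ne n}A^{(k)},\quad B=T_{(n)}^T .$$
The matrix $P$ has $d$ orthonormal columns. Put $X=P^TB$ and $B^\perp=B-PX$. Then
$$\|PZ-B\|^2=\|B^\perp\|^2+\|Z-X\|^2, \tag{2.1}$$
so HOOI chooses a best rank-$R$ approximation $X_R$ of $X$.

### 2.3 Previous Work

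The closest work is [13], whose algorithm we analyze. Sketched ALS methods with unconstrained subproblems were given for Tucker decomposition by Malik and Becker [14] and by Fahrbach, Fu and Ghadiri [7]. For CP decomposition, see Larsen and Kolda [12] and Bharadwaj et al. [2]. The accuracy guarantees in these works concern individual subproblems.

Lower bounds are known for a single regression problem. Chen and Price [3] show that $\Theta(d/\epsilon)$ samples are necessary and sufficient without constraints. Gajjar et al. [9] show that the nonconvex constraint set $\{-1,1\}^d$ requires $\Omega(d/\epsilon^2)$ samples. Such bounds do not say whether errors persist. We know of no published lower bound for sampled HOOI that grows with the number of sweeps.

Fahrbach and Ghadiri [8] show that HOOI started from the HOSVD can remain a factor arbitrarily close to $N$ above $\rho_*$, which is the worst possible. Like them, we use sparse tensors whose Gram matrices can be read off directly. Gittens, Aggour and Yener [10] prove convergence for sketched CP-ALS with a proximal term, and our damping adapts that idea. Hardt and Price [11] analyze subspace iteration when the noise in every step is small compared with a spectral gap. Our matrix example is driven by rare steps with large noise.

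Both constructions borrow the idea of a ratchet that turns fluctuations into directed motion [1]. Counter-like gadgets are a familiar way to force long runs of local search, as in [16].

## 3 Background on Sketching

**Definition 1 (Sampled Tucker-ALS [13]).** Start from given factor matrices and their optimal core. In each of $I$ sweeps, do the following for $n=1,\dots,N$.

1. Draw $m$ row indices independently, choosing $i$ with probability $\pi_i=\|P(i,:)\|^2/d$. Each draw $i$ contributes a row $e_i^T/\sqrt{m\pi_i}$ to the matrix $S$.
2. Compute $\widetilde X=(SP)^\dagger SB$.
3. Let $A^{(n)}$ be the $R$ leading right singular vectors of $\widetilde X$, and set $C_{(n)}^T=\widetilde XA^{(n)}$.

We write $\rho_j$ for the squared residual after $j$ subproblems, so the output has squared residual $\rho_{NI}$.

The truncation in step 3 is exact, as in the error analysis of [13]. An update depends only on the column spaces of the factor matrices, so we may choose their bases freely.

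**Lemma 3.1 (Columns with Disjoint Supports).** *Suppose the columns of $P$ have disjoint supports, called cells. Each draw falls in a given cell with probability $1/d$. If cell $c$ receives a draw, then row $c$ of $\widetilde X$ is the average of $B(i,:)/P(i,c)$ over the draws $i$ in that cell.*

*Proof.* For $i$ in cell $c$ we have $\pi_i=P(i,c)^2/d$. The draw adds $K^{-1}\|Z(c,:)-B(i,:)/P(i,c)\|^2$ to the sampled objective. ∎

**Adding modes.** We construct examples $\mathcal T'$ of order two or three. To reach order $N$, take $\mathcal T=\mathcal T'\circ e_1\circ\cdots\circ e_1$ with $e_1\in\mathbb R^R$. The best approximations of $\mathcal T$ arise from those of $\mathcal T'$ in the same way. The added factor matrices are square, so they can be taken to be $\mathrm{Id}$, and updating them changes only the core.

In an update of an original mode, $P=P'\otimes\mathrm{Id}$, and $B$ vanishes outside the rows whose added indices all equal $1$. The new factor matrix is therefore the one computed for $\mathcal T'$ from the draws among those rows. Each draw selects row $i$ of $P'$ with probability $\|P'(i,:)\|^2/d$. Our proofs use only these probabilities and $m/d=K$, and they bound the final residual for every core. They therefore apply to all larger orders.

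## 4 Sample Size Bounds for Multiple Sweeps of Tucker-ALS

We begin with an upper bound for a whole run. The theorems in this section are proved in Appendix A.

**Theorem 4.1 (Upper Bound for $I$ Sweeps).** *Let $t=NI$, $0<\delta<1$, $K\ge8\ln(3td/\delta)$ and $\gamma=\sqrt{12t/(K\delta)}$. For every tensor and initialization, with probability at least $1-\delta$,*
$$\sqrt{\rho_j}\le e^{2\gamma^2}\Big(\sqrt{\rho_0}+\Big(\frac{4t}{\sqrt K}+2\gamma\Big)\sqrt{\rho_*}\Big)\quad\text{for all }j\le t. \tag{4.1}$$
*In particular, for fixed $N$ and $0<\epsilon\le1$, a sample size*
$$m=O\Big(R^{N-1}\Big(\log R+\frac{I(I+1/\delta)}{\epsilon^2}\Big)\Big)$$
*suffices for $\rho_{NI}\le(1+\epsilon)\rho_0$ with probability at least $1-\delta$.*

We say that a run has an *optimal start* if it is initialized with the HOSVD, the HOSVD is the unique best rank-$R$ Tucker approximation, and $\rho_0=\rho_*>0$. Exact HOOI stays at such a point forever. In each theorem below, $c$ is a sufficiently small and $C$ a sufficiently large absolute constant.

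**Theorem 4.2 (Matching Lower Bound).** *Let $N\ge3$, $I\ge1$, $R\ge C\log(2I)$ and $0<\epsilon,\delta\le c$. Suppose that*
$$C\big(\log R+\log^3(2I)\big)\le K\le c\,\frac{I(I+1/\delta)}{\epsilon^2}.$$
*Then there is a tensor for which a run with an optimal start has $\rho_{NI}>(1+\epsilon)\rho_*$ with probability greater than $\delta$.*

Table 1 compares the bounds. For $I=1$ the threshold agrees with the single-subproblem bound of [13]. For constant $\delta$ it grows quadratically with $I$.

| Method and analysis | Size of $K$ | Type |
|---|---|---|
| Sampled Tucker-ALS, [13] with a union bound | $I^3/(\epsilon^2\delta)$ | sufficient |
| Sampled Tucker-ALS, Theorems 4.1 and 4.2 | $(I^2+I/\delta)/\epsilon^2$ | sufficient and necessary |
| Damped updates, Theorem 6.1 | $I/(\epsilon^2\delta)$ | sufficient |

*Table 1. Sample sizes for $\rho_{NI}\le(1+\epsilon)\rho_0$ at fixed $N$, omitting constants and an additive $\log R$. Necessity holds under the hypotheses of Theorem 4.2.*

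The next two theorems describe longer runs.

**Theorem 4.3 (Polynomial Growth).** *Let $N\ge3$, $I\ge C\sqrt K$, $R\ge C(I/\sqrt K)^{1/2}\log K$ and $K\ge C(\log R+\log^3(2I))$. Then there is a tensor for which a run with an optimal start satisfies*
$$\rho_{NI}\ge c\,(I/\sqrt K)^{1/2}\rho_*$$
*with probability at least $0.9$.*

For fixed $N$, these ranks and $C\sqrt K\le I\le K$, Theorems 4.1 and 4.3 place the worst-case ratio $\rho_{NI}/\rho_*$ between two fixed powers of $I/\sqrt K$. By contrast, exact HOOI started from the HOSVD always has ratio at most $N$ [4].

**Theorem 4.4 (Exponential Growth).** *Let $N\ge2$ and $CK^5\le I\le cK^6$. Then there are a rank $R=O(I/K^5)$ and a tensor for which a run with an optimal start and $m=KR^{N-1}$ satisfies*
$$\rho_{NI}\ge e^{cI/K^5}\rho_*$$
*with probability at least $0.9$. Here $K$ is any integer satisfying the stated inequalities.*

Thus the exponential factor in (4.1) cannot be replaced by a polynomial in $I$ and $K$. We do not claim that the rate $K^{-5}$ is optimal.

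## 5 Construction of the Hard Tensors

### 5.1 A Ratchet Tensor

The third mode of our first tensor has $R+1$ coordinates, so its factor matrix omits one direction. The candidates are coordinates $w_0,\dots,w_L$ whose slices contribute nearly equal amounts to the approximation. Sampling error sometimes makes the algorithm omit the wrong one.

While $w_l$ is omitted, its slice is invisible to the updates of modes 1 and 2. We arrange that these updates then exchange columns so that the contribution of the slice falls by a small amount $\Delta$. The loss can no longer be recovered, and the next error adds to it. Each contribution is stored in a binary counter, which keeps the rank logarithmic. One further column acts as a clock and tells the counters their next values.

**Parameters.** Take integers $L\ge2$, $q\ge1$, $R\ge40Lq$ and $J$ with $4LK\le J\le LK^2/4$. Put
$$\beta=\frac1{\sqrt{LJ}},\quad \Delta=\frac{\beta J}{16K},\quad \theta=\frac{\Delta}{300Lq},\quad \nu=\frac{\theta LK}8,\quad M=L(2^q-1).$$
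Assume $\nu\ge1$. Then
$$\frac1{8\sqrt K}\le\Delta\le\frac1{32},\qquad \beta\le2\Delta,\qquad\beta^2\le\theta. \tag{5.1}$$
Let $\Lambda$ be sufficiently large in terms of these parameters, $m$ and $I$. Put $\kappa=\Lambda^{-3}$.

**Counters.** There are $L$ counters, decremented in turn. For $0\le k\le M$, let
$$l_k=1+(k\bmod L),\qquad v_l(k)=2^q-1-|\{0\le j<k:l_j=l\}|.$$
An *item* is a triple $p=(l,i,b)$ with $1\le l\le L$, $0\le i<q$ and $b\in\{0,1\}$. Its weight is $\omega_p=\theta+b2^i\Delta$. Let $Z_k$ be the set of the $Lq$ items $(l,i,b)$ for which $b$ is the coefficient of $2^i$ in the binary expansion of $v_l(k)$. Set $Z_{M+1}=Z_M$. The sets $Z_k$ and $Z_{k+1}$ differ only in items of counter $l_k$. Define
$$\phi_k(p)=\mathbb 1[p\in Z_{k+1}]\,\big(1+\mathbb 1[p\in Z_k]\big).$$

**Coordinates.** We identify coordinates with standard basis vectors. All three modes have $R-Lq-L-1$ *anchor* coordinates $a_j$.

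Modes 1 and 2 also have a coordinate $f_p$ for each item, *clock* coordinates $x_0,\dots,x_M$, and disjoint blocks $U_1,\dots,U_L$ of $J$ coordinates each. Let $u_l$ be the unit vector equal to $J^{-1/2}$ on $U_l$.

Mode 3 also has coordinates $g_1,\dots,g_{Lq+1}$ and $w_0,\dots,w_L$, for a total of $R+1$.

**Definition 2 (Ratchet Tensor).** The tensor $\mathcal T$ is the sum of the following terms over all admissible indices. Each occurrence of $*$ denotes its own anchor, whose index is used elsewhere only in the diagonal term of (T1).

- **(T1)** $\Lambda\,a_j\circ a_j\circ a_j$, $\quad\Lambda\,u_l\circ*\circ*$, $\quad\Lambda\,{*}\circ u_l\circ*$, $\quad\Lambda\,{*}\circ*\circ g_j$.
- **(T2)** $\big((1+\beta)u_lu_l^T-\beta\,\mathrm{Id}_{U_l}\big)\circ w_l$ for $1\le l\le L$.
- **(T3)** $\sqrt{\tau_l}\,{*}\circ*\circ w_l$ for $0\le l\le L$. Here $\tau_0=1+q\theta+(2^q-2)\Delta$, and $\tau_1,\dots,\tau_L\in(0,\theta)$ are chosen in Appendix A.3 to avoid ties.
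- **(T4)** For each item $p=(l,i,b)$: $\quad\sqrt{\omega_p}\,f_p\circ f_p\circ w_l$, $\quad\sqrt\theta\,f_p\circ*\circ*$, $\quad\sqrt{2\theta}\,{*}\circ f_p\circ*$.
- **(T5)** $\sqrt{\lambda_k}\,x_k\circ x_k\circ w_{l_k}$ for $k<M$, and $\sqrt{\lambda_M}\,x_M\circ x_M\circ*$. Here $\lambda_0=\Delta$ and $\lambda_k=3\theta$ for $k\ge1$.
- **(T6)** $\sqrt{\theta+\kappa}\;x_{k+1}\circ x_k\circ a$ for $k<M$, where $a$ is one further anchor shared by these terms.
- **(T7)** For each item $p$ and each $\mathcal K\in\{\{0\},\{1,\dots,M\}\}$:
$$f_p\circ\Big(\sum_{k\in\mathcal K}\sqrt{\kappa\phi_k(p)}\,x_k\Big)\circ*,\qquad \Big(\kappa\sum_{k\in\mathcal K:\,p\in Z_k}x_k\Big)\circ f_p\circ* .$$

The stars and $a$ use $18Lq+6L+6$ anchors, so enough are available. Any two terms have disjoint supports in at least two modes. Hence
$$\text{no fiber meets the supports of two different terms.} \tag{5.2}$$

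**Lemma 5.1 (Optimality of the Start).** *The HOSVD of $\mathcal T$ is its unique best rank-$R$ Tucker approximation, and $1\le\rho_*\le2+2^{q+1}\Delta$.*

**Lemma 5.2 (Accumulation of Errors).** *Let $Y$ be binomial with $I$ trials and success probability $K/(2J)$. Let $\xi=3R^2e^{-K/8}+LJ4^{-\nu}$. For a run started from the HOSVD and every integer $1\le j\le M$,*
$$\Pr[\rho_{NI}\ge\rho_*+j\Delta/3]\ge\Pr[Y\ge j]-3I\xi .$$

### 5.2 A Matrix with a Bidiagonal Inverse

**Definition 3 (Path Matrix).** Let $H\ge2$ be even and $R=3H/2$. Consider the path on the $2(R+1)$ vertices
$$a_0,b_0,c_0,\ a_1,b_1,c_1,\ \dots,\ a_H,b_H .$$
Give the edges $a_hb_h$, $b_hc_h$ and $c_ha_{h+1}$ the weights $2^{-h}$, $2^{-h}K^{-3}$ and $2^{-h}K^{-1}$, respectively. Assign the vertices alternately to modes 1 and 2. Define the square matrix $T$ by writing the weighted adjacency matrix as
$$G=\begin{pmatrix}0&T^{-T}\\T^{-1}&0\end{pmatrix}.$$
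The off-diagonal blocks are bidiagonal with nonzero diagonal, so $T$ exists.

Here each factor matrix omits one direction, which is nearly a vertex of the path. That vertex has a very small leverage score and is rarely drawn. Drawing it can move the omitted direction along the path. A move from level $h$ to level $h+1$ needs one rare draw and has probability $\Theta(K^{-5})$. A move back needs two rare draws in succession and has probability $O(K^{-6})$. Each move forward roughly doubles the residual norm.

## 6 Cost Analysis

The implementation in [13] costs $O(msR+mR^{2(N-1)})$ per subproblem when the mode sizes are at most $s$. In the regime of Theorem 4.2 with constant $\delta$, a run that is safe on every input draws $\Theta(R^{N-1}I^3/\epsilon^2)$ samples in total. A small change saves a factor of $I$.

Let $X_0=C_{(n)}^TA^{(n)T}$ be the current solution of the subproblem. The *damped update* applies step 3 of Definition 1 to
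$$\frac{\widetilde X+\epsilon X_0}{1+\epsilon}$$
in place of $\widetilde X$. It reads no further entries of the tensor, and forming $X_0$ costs $O(dsR)=O(msR)$.

**Theorem 6.1 (Damped Updates).** *Let $t=NI$, $0<\epsilon,\delta<1$ and $K\ge\max\{8\ln(3td/\delta),\,12t/(\epsilon^2\delta)\}$. With damped updates, with probability at least $1-\delta$, every $1\le j\le t$ satisfies*
$$\rho_j\le e^{2\epsilon}\rho_0\qquad\text{and}\qquad\rho_j\le\rho_j^{\rm ex}+10\epsilon\rho_{j-1},$$
*where $\rho_j^{\rm ex}$ is the optimal value of the $j$th subproblem.*

The second inequality says that each damped update still makes nearly the progress of an exact one. The proof is in Appendix B.

## 7 Conclusions

In the regime of Theorem 4.2, the worst-case sample size for $I$ sweeps of Tucker-ALS with leverage score sampling is $\Theta(R^{N-1}I(I+1/\delta)/\epsilon^2)$. An optimal initialization does not reduce it, but damping does.

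Our tensors have entries of very different sizes. The results concern the ratio to the optimal residual, and do not show that the residual becomes large compared with $\|\mathcal T\|$. It remains open whether the quadratic lower bound holds at constant rank, whether it holds for freshly drawn TensorSketch matrices, and what the exact exponential growth rate is.

## Appendix A: Detailed Proofs for Section 4

### A.1 Upper Bound for Multiple Sweeps

We use the matrix Chernoff inequality [15] in the following form. If independent positive semidefinite $d\times d$ matrices have norm at most $1/K$ and their expectations sum to $\mathrm{Id}$, then their sum has an eigenvalue below $1/2$ with probability at most $de^{-K/8}$. The single-subproblem estimates in the next proof are standard [6, 12, 13].

**Lemma A.1 (Total Sampling Error).** *Take $t,K,\gamma$ as in Theorem 4.1, with or without damping. Let $E_j=\widetilde X-X$ in subproblem $j$. With probability at least $1-\delta$ there are $\eta_j\ge0$ such that*
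$$\|E_j\|\le\eta_j\sqrt{\rho_{j-1}}\ \text{ for all }j\le t,\qquad\sum_j\eta_j^2\le\gamma^2,\qquad\sum_j\eta_j\le\frac{2t}{\sqrt K}+\gamma .$$

*Proof.* By matrix Chernoff and a union bound, $P^TS^TSP\succeq\mathrm{Id}/2$ in every subproblem, except with probability $\delta/3$. In that case $E_j=(P^TS^TSP)^{-1}P^TS^TSB^\perp$. Put $\eta_j=2\|P^TS^TSB^\perp\|/\|B^\perp\|$, with $\eta_j=0$ if $B^\perp=0$. The first inequality follows because $\|B^\perp\|^2\le\rho_{j-1}$.

Given the past, $P^TS^TSB^\perp$ is a sum of $m$ independent matrices of mean zero. Its expected squared norm is
$$\frac1m\sum_{i:\pi_i>0}\frac{\|P(i,:)\|^2\|B^\perp(i,:)\|^2}{\pi_i}\le\frac{\|B^\perp\|^2}K .$$
Hence $\mathbb E[\eta_j^2\mid\text{past}]\le4/K$. Markov's inequality gives the second claim, except with probability $\delta/3$. The conditional means of the $\eta_j$ sum to at most $2t/\sqrt K$, and the centered sum is a martingale of variance at most $4t/K$. Chebyshev's inequality gives the third claim, except with probability $\delta/3$. ∎

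*Proof of Theorem 4.1.* In subproblem $j$, let $\sigma=\|X-X_R\|$. The previous solution is feasible, so $\|B^\perp\|^2+\sigma^2\le\rho_{j-1}$. Let $B_*$ be the corresponding matricization of a best Tucker approximation. Then $P^TB_*$ has rank at most $R$, so $\sigma\le\|P^T(B-B_*)\|\le\sqrt{\rho_*}$.

The truncation $\widetilde X_R$ satisfies
$$\|\widetilde X_R-X\|\le\|X_R-\widetilde X\|+\|E_j\|\le\sigma+2\|E_j\|.$$
By (2.1) and Lemma A.1,
$$\rho_j\le\rho_{j-1}+4\eta_j\sqrt{\rho_*\rho_{j-1}}+4\eta_j^2\rho_{j-1}\le\big((1+2\eta_j^2)\sqrt{\rho_{j-1}}+2\eta_j\sqrt{\rho_*}\big)^2 .$$
Iterating gives $\sqrt{\rho_j}\le e^{2\sum_i\eta_i^2}\big(\sqrt{\rho_0}+2\sqrt{\rho_*}\sum_i\eta_i\big)$, which implies (4.1). The stated sample size makes $\gamma$ and $t/\sqrt K$ small multiples of $\epsilon$, and $\rho_*\le\rho_0$. ∎

### A.2 Optimality of the HOSVD of the Ratchet Tensor

In this subsection and the next, $O(\cdot)$ and $o(\cdot)$ refer to $\Lambda\to\infty$ with the other parameters fixed. The estimates are uniform in $\tau_1,\dots,\tau_L$.

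*Proof of Lemma 5.1.* Let $\Pi$ be the rank-$R$ orthogonal projector onto the span of the anchors, the $u_l$, the $f_p$ with $p\in Z_0$, and $x_0$. Put $\mathcal H=\mathcal T\times_1\Pi\times_2\Pi$ and $\mathcal D=\mathcal T-\mathcal H$. A term (T2) splits into $u_l\circ u_l\circ w_l$ in $\mathcal H$ and $-\beta(\mathrm{Id}_{U_l}-u_lu_l^T)\circ w_l$ in $\mathcal D$. Every other term lies wholly in one part.

The set $Z_0$ consists of the items with $b=1$. Reading off the Gram matrices using (5.2) gives, for $i=1,2$,
$$H_{(i)}D_{(i)}^T=0,\qquad H_{(i)}H_{(i)}^T\succeq\Delta\Pi,\qquad\|D_{(i)}\|_2^2\le5\theta. \tag{A.1}$$
For the last bound, the Gram matrix of $D_{(i)}$ is block diagonal. Its norm is at most $2\theta$ on an anchor, $3\theta+o(1)$ on an item, $4\theta+o(1)$ on the clock coordinates, and $\beta^2$ on $U_l$.

Each mode-1 or mode-2 fiber of $\mathcal D$ lies in the range or the kernel of $\Pi$. Since $5\theta<\Delta$, the HOSVD selects $\Pi$ in both modes. The mode-3 Gram matrix of $\mathcal T$ is diagonal, with unique smallest entry $\tau_0$ at $w_0$. The HOSVD therefore has squared residual $\tau_0+\|\mathcal D\|^2$. Since
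$$\|\mathcal D\|^2\le LJ\beta^2+4\theta(Lq+M)+o(1),$$
this lies in $[1,\,2+2^{q+1}\Delta]$.

Now let $Q_1,Q_2$ and $Q_3=\mathrm{Id}-zz^T$ be arbitrary rank-$R$ orthogonal projectors. Put $F=\|\mathcal T\times_1Q_1\times_2Q_2\times_3Q_3\|^2$. We must show that $F\le\|\mathcal H\|^2-\tau_0$, with equality only for the HOSVD.

Write $\bar Q_i=\mathrm{Id}-Q_i$ and $\mathcal H'=\mathcal H\times_3Q_3$. Let $\mathcal Q$ denote multiplication by $Q_1$ and $Q_2$ in modes 1 and 2. Let $H_z$ and $D_z$ be the matrices obtained by contracting mode 3 with $z$. Define
$$\chi=\|\mathcal H'-\mathcal Q\mathcal H'\|,\qquad\psi=\max_{i=1,2}\|\bar Q_i\Pi\|^2,\qquad\zeta=1-z(w_0)^2 ,$$
and let $\alpha$ be the norm of $z$ outside $w_0,\dots,w_L$. Note that $\|\mathcal H'\times_i\bar Q_i\|\le\chi$. Equality of ranks also gives $\|Q_i(\mathrm{Id}-\Pi)\|^2=\|\bar Q_i\Pi\|^2\le\psi$.

*Step 1: the cost of $z$.* The mode-3 slices of $\mathcal H$ are orthogonal. Their squared norms are $\tau_0$ at $w_0$, at least $\tau_0+\Delta$ at the other $w_l$, and at least $\Lambda^2$ elsewhere. Hence
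$$\|\mathcal H'\|^2\le\|\mathcal H\|^2-\tau_0-\Delta\zeta-\Lambda^2\alpha^2/2. \tag{A.2}$$

*Step 2: the gain from $\mathcal D$.* Expanding $F$ gives
$$F\le\|\mathcal H'\|^2-\chi^2+2\langle\mathcal Q\mathcal H',\mathcal D\rangle+\|\mathcal Q\mathcal D\|^2 .$$
Since $\mathcal D=\mathcal D\times_1(\mathrm{Id}-\Pi)+\mathcal D\times_1\Pi\times_2(\mathrm{Id}-\Pi)$, (A.1) gives $\|\mathcal Q\mathcal D\|^2\le20\theta\psi$.

In the inner product, substitute $Q_i=\mathrm{Id}-\bar Q_i$. The term $\langle\mathcal H',\mathcal D\rangle$ is zero. By (A.1),
$$\langle\mathcal H'\times_1\bar Q_1,\mathcal D\rangle=-\langle\bar Q_1H_z,D_z\Pi\rangle .$$
The slices of $\mathcal D$ at the $w_l$ are annihilated by $\Pi$ on either side, so $\|D_z\Pi\|=O(\alpha)$. Also $\|\bar Q_1H_z\|=O(\Lambda\alpha+\sqrt\psi)$. This term therefore has magnitude at most $\theta\psi+O(\Lambda\alpha^2)$, and the same holds in mode 2. The remaining term satisfies
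$$|\langle\mathcal H'\times_1\bar Q_1,\ \mathcal D\times_2(\Pi\bar Q_2)\rangle|\le\chi\sqrt{5\theta\psi}.$$
Using $2\chi\sqrt{5\theta\psi}\le\chi^2/2+10\theta\psi$, we obtain
$$F\le\|\mathcal H'\|^2-\chi^2/2+34\theta\psi+O(\Lambda\alpha^2). \tag{A.3}$$

*Step 3: a bound on $\psi$.* Work on the range of $\Pi$, in the basis that defines it. Each term of $\mathcal H$ is then a single entry, and $\Gamma=H_{(1)}H_{(1)}^T$ is diagonal. The mode-1 Gram matrix of $\mathcal H'$ is $\Gamma-H_zH_z^T$.

Each mode-3 slice of $\mathcal H$ has at most $q+3\le4q$ nonzero entries, and different slices occupy different positions. After multiplication by $\Gamma^{-1/2}$, each entry has magnitude at most $1$. The single entry in slice $w_0$ lies in an anchor row and becomes $o(1)$. Thus
$$\|\Gamma^{-1/2}H_z\|^2\le4q\zeta+1/4 .$$
If $r$ squared singular values of $\Gamma^{-1/2}H_z$ exceed $1/2$, then $r/2\le4q\zeta+1/4$. Since $r$ is an integer, $r\le16q\zeta$.

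On a subspace of codimension $r$, the quadratic form of $\Gamma-H_zH_z^T$ is at least that of $\Gamma/2$. So this positive semidefinite matrix has at least $R-r$ eigenvalues of size at least $\Delta/2$. Consequently
$$\chi^2\ge\operatorname{tr}\big(\bar Q_1(\Gamma-H_zH_z^T)\big)\ge\frac\Delta2\big(\|\bar Q_1\Pi\|^2-r\big).$$
The same argument applies in mode 2, so $\psi\le2\chi^2/\Delta+16q\zeta$.

Combine this bound with (A.2), (A.3) and $\theta\le\Delta/(600q)$. For large $\Lambda$,
$$F\le\|\mathcal H\|^2-\tau_0-\chi^2/3-\Delta\zeta/12 .$$
Equality with $\|\mathcal H\|^2-\tau_0$ forces $\chi=\zeta=0$ and hence $\psi=0$, which is the HOSVD. ∎

### A.3 Sampled Tucker-ALS on the Ratchet Tensor

A factor matrix of mode 1 or 2 is *at position $k$* if its column space has an orthonormal basis consisting of:

- all anchors, and the $f_p$ with $p\in Z_k$;
- for each $l$, a vector $\hat u_l$ supported on $U_l$ with $\|\hat u_l-u_l\|\le\Lambda^{-2}$;
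- a vector $\hat x$ supported on the clock coordinates with $\|\hat x-x_k\|\le\Lambda^{-2}$.

In particular, $\langle\hat x,x_k\rangle=1-O(\Lambda^{-4})=1-o(\kappa)$.

The algorithm is in *state $(k,o)$* if both factor matrices are at position $k$ and the third spans all coordinates except $w_o$. The HOSVD is in state $(0,0)$. For a state $(k,o)$, put
$$k^+=k+\mathbb 1[k<M\text{ and }o=l_k].$$

In these bases Lemma 3.1 applies, and a cell corresponds to a pair of columns. Call an update *regular* if:

1. each of the $R^2$ cells receives between $K/2$ and $2K$ draws;
2. every clock coordinate used by a draw is the current position of that mode;
3. in an update of mode 1 or 2, no row in a cell $(\hat u_l,w_l)$ is drawn more than $\nu$ times.

Condition 1 fails with probability at most $2R^2e^{-K/8}$, by Chernoff bounds. Condition 2 fails with probability $o(1)$. A row in condition 3 has expected count at most $2K/J\le1/4$, so its count exceeds $\nu$ with probability at most $4^{-\nu}$. An update is therefore irregular with probability at most $\xi$.

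In a mode-3 update, a *hit in block $l$* is a draw of a fiber $(i,i,:)$ with $i\in U_l$. A *trigger* at position $k<M$ is the event that there is exactly one hit in block $l_k$ and none in any other block. A draw is a hit in a given block with probability $(1+o(1))/(dJ)$. A trigger therefore has probability at least
$$(1-o(1))\frac KJ\Big(1-\frac{LK}J\Big)\ge\frac K{2J}. \tag{A.4}$$

**Lemma A.2 (One Sweep).** *The numbers $\tau_1,\dots,\tau_L$ can be chosen so that the following holds during the first $I$ sweeps, as long as all updates are regular. A sweep that begins in state $(k,o)$ ends in a state $(k^+,o')$. If $k^+<M$ and its mode-3 update has a trigger, then $o'=l_{k^+}$.*

*Proof.* In a regular update, each nonzero row of $\widetilde X$ is an average of rescaled fibers of one term. Hence $\widetilde X^T\widetilde X$ is block diagonal. In modes 1 and 2, the blocks are the individual anchors, the individual items, the sets $U_l$, and the set of clock coordinates. We identify the $R$ largest eigenvalues.

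*Anchors and the sets $U_l$ in modes 1 and 2.* Each anchor has eigenvalue at least $\Lambda^2$. The block on $U_l$ is $\Lambda^2u_lu_l^T+yy^T$, where $y$ is the row from cell $(\hat u_l,w_l)$, or $y=0$ if $l=o$.

Suppose that cell has $n$ draws, of which $n_i$ use coordinate $i$. Then $y=O(1)u_l-\beta y'$, where $y'(i)=n_i/(n\hat u_l(i))$. Conditions 1 and 3 give
$$\beta^2\|y'\|^2\le\beta^2\cdot2J\nu/n\le4\nu/(LK)=\theta/2 .$$
The coefficient of $u_l$ is $1+\beta+o(1)$, so $\|y\|\le2$. The block thus has one eigenvalue of size at least $\Lambda^2$, and its other eigenvalues are at most $\theta/2$. Projecting the eigenvalue equation onto $u_l^\perp$ shows that the leading eigenvector has a component of norm at most $\sqrt{2\theta}\,\Lambda^{-2}$ there. With a suitable sign, it is within $\Lambda^{-2}$ of $u_l$.

These large eigenvalues account for all but $Lq+1$ columns.

*Mode 1.* The eigenvalue of item $p=(l,i,b)$ is exactly
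$$\theta+\omega_p\mathbb 1[p\in Z_k,\ l\ne o]+\kappa\phi_k(p)/\langle\hat x,x_k\rangle^2 .$$
Up to an error of norm $o(\kappa)$, the clock block is
$$\lambda_k\mathbb 1[k^+=k]\,x_kx_k^T+(\theta+\kappa)\,x_{k+1}x_{k+1}^T ,$$
where the second summand is absent if $k=M$.

Suppose $k^+=k$. An item of $Z_k$ either has $\phi_k(p)=2$, or belongs to counter $l_k\ne o$ and receives $\omega_p\ge\theta$. So the items of $Z_k$ and the leading clock direction have eigenvalues at least $\theta+2\kappa$. All remaining eigenvalues are at most $\theta+\kappa+o(\kappa)$.

Suppose $k^+=k+1$. The items of $Z_{k+1}$ and the leading clock direction have eigenvalues at least $\theta+\kappa-o(\kappa)$. Every other item has eigenvalue exactly $\theta$, because $Z_k\setminus Z_{k+1}$ belongs to counter $o$. All further eigenvalues are smaller.

In both cases the leading clock eigenvalue is separated from the other clock eigenvalues by at least $\theta/2$. Its eigenvector is therefore within $o(\kappa)$ of $x_{k^+}$. Mode 1 is now at position $k^+$.

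*Mode 2.* An item has eigenvalue greater than $2\theta$ if it lies in $Z_{k^+}$, by (T7), and exactly $2\theta$ otherwise. Since consecutive $l_k$ differ, either $k^+=M$ or $l_{k^+}\ne o$. Up to an error of norm $O(\kappa)$, the clock block is therefore
$$\lambda_{k^+}x_{k^+}x_{k^+}^T+\theta\,x_{k^+-1}x_{k^+-1}^T ,$$
where the second summand is absent if $k^+=0$. As $\lambda_{k^+}\ge3\theta$ and $\kappa=\Lambda^{-3}$, mode 2 also moves to position $k^+$.

*Mode 3.* Now write $k$ for the new position. The Gram matrix is diagonal. Its entries are $\tau_0$ at $w_0$ and at least $\Lambda^2$ outside the $w_l$. For $l\ge1$, suppose the cell on $U_l\times U_l$ has $n_l$ draws and $h_l$ hits. The entry at $w_l$ is
$$\Big(1+\beta-\frac{\beta Jh_l}{n_l}\Big)^2+\tau_l+q\theta+\Delta v_l(k)+\lambda_k\mathbb 1[k<M,\ l=l_k]+o(1). \tag{A.5}$$

To rule out ties, fix $\Lambda$. Given all draws and all previously omitted indices, the columns of modes 1 and 2 do not depend on $\tau_1,\dots,\tau_L$. Neither does the entry at $w_l$ minus $\tau_l$. There are finitely many such histories in $I$ sweeps. Choosing $(\tau_1,\dots,\tau_L)$ outside finitely many hyperplanes therefore makes the smallest entry unique, and the update omits a single coordinate $w_{o'}$.

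Finally, suppose there is a trigger, and let $v=v_{l_k}(k)$. We have $\beta J/n_{l_k}\in[8\Delta,32\Delta]$. By (5.1), the quantity squared in (A.5) lies in $[0,1-6\Delta]$ for $l=l_k$. That entry is thus at most $1+q\theta+\Delta(v-4)$. The counters differ by at most one and $v\le2^q-1$, so all other entries are at least $1+q\theta+\Delta(v-1)-o(1)$. Hence $o'=l_k$. ∎

*Proof of Lemma 5.2.* Call a sweep successful if its mode-3 update has a trigger, takes place at position $M$, or follows an irregular update. By (A.4), the number of successful sweeps stochastically dominates $Y$. All updates are regular except with probability $3I\xi$. If they are regular and at least $j\le M$ sweeps succeed, Lemma A.2 shows that the final state $(k,o)$ has $k^+\ge j$.

To bound the residual in that state, we may use the optimal core. We may also replace $\hat u_l$ and $\hat x$ by $u_l$ and $x_k$. This changes the residual norm by $O(\Lambda^{-2})\|\mathcal T\|=o(1)$, and that norm is $O(1)$.

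Put $V_0(k)=\tau_0$ and, for $l\ge1$,
$$V_l(k)=1+\tau_l+q\theta+\Delta v_l(k)+\lambda_k\mathbb 1[k<M,\ l=l_k].$$
Up to a constant independent of the state, the squared norm of the approximation is
$$\sum_{l=0}^LV_l(k)+\lambda_M\mathbb 1[k=M]-V_o(k)+o(1).$$
The counters have lost $k$ in total, and $\lambda_k\le\lambda_0$. Comparison with state $(0,0)$ gives
$$\rho_{NI}-\rho_*\ge k\Delta+V_o(k)-\tau_0-o(1).$$
If $o=0$, then $V_o(k)=\tau_0$. Otherwise $V_o(k)-\tau_0\ge\Delta(1-r)$, where $r$ is the number of decrements of counter $o$. We always have $r\le\lceil k/2\rceil$, and $r=\lfloor k/L\rfloor\le k/2$ when $o=l_k$. In every case
$$\rho_{NI}-\rho_*\ge k^+\Delta/2-o(1)\ge j\Delta/3 . \qquad∎$$

### A.4 Choice of Parameters

In each choice below, $q\le\log_2K$ and $L\le2I$. Hence $\nu\ge\sqrt K/(19200\log_2K)$ and $LJ\le I^2K^2$. The hypothesis $K\ge C(\log R+\log^3(2I))$ then gives
$$\nu\ge1,\qquad3I\xi\le1/K .$$
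The hypotheses on $R$ give $R\ge40Lq$. When $J=\lceil4LK\rceil$, we also have $\Delta\le1/(7\sqrt K)$.

*Proof of Theorem 4.2.* Take $L=2$.

First suppose $I\ge1/\delta$. Then $I\ge1/c$ and $I/\sqrt K\ge\epsilon/\sqrt{2c}$. Choose
$$I'=\min(I,\sqrt K),\qquad J=\lceil8K\rceil,\qquad q=\lceil\log_2I'\rceil .$$
Then $\rho_*\le3$, $M\ge I'$ and $K/(2J)\ge1/17$. A Chernoff bound gives $\Pr[Y\ge I/34]\ge3/4$. Apply Lemma 5.2 with $j=\lceil I'/34\rceil$. With probability greater than $1/2$,
$$\rho_{NI}-\rho_*\ge\frac{\min(I/\sqrt K,1)}{816}>3\epsilon\ge\epsilon\rho_* .$$

Now suppose $I<1/\delta$. Then $I/(\epsilon^2K)\ge\delta/(2c)$. Choose
$$q=1,\qquad J=\big\lceil\max\{8K,\ 2(160\epsilon K)^2\}\big\rceil .$$
For small $c$ and large $C$ we have $J\le K^2/2$. Also $\Delta\ge10\epsilon$ and $\rho_*\le3$. Lemma 5.2 with $j=1$ gives $\rho_{NI}>(1+\epsilon)\rho_*$ with probability at least
$$\frac12\min\Big(1,\frac{IK}{2J}\Big)-\frac1K\ \ge\ c_1\min\Big(1,\frac I{\epsilon^2K}\Big)-\frac1K ,$$
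where $c_1>0$ does not depend on $c$ or $C$. The last minimum is at least $\delta/(2c)$ and at least $\min(1,1/(c^2K))$. For small $c$ and large $C$, the probability therefore exceeds $\delta$. ∎

*Proof of Theorem 4.3.* Choose
$$L=\big\lfloor(I/(100\sqrt K))^{1/2}\big\rfloor,\qquad J=\lceil4LK\rceil,\qquad q=\lceil\log_2\sqrt K\rceil .$$
Then $L\ge2$, $\rho_*\le3$ and $L\sqrt K/2\le M\le2L\sqrt K$. Also $\mathbb EY\ge I/(9L)\ge2M$. Lemma 5.2 with $j=M$ gives $\rho_{NI}\ge M\Delta/3\ge L/48$ with probability at least $1-e^{-M/4}-1/K\ge0.9$. ∎

### A.5 Exponential Growth for the Path Matrix

In this subsection, implied constants are absolute.

*Proof of Theorem 4.4.* Use Definition 3, with $H=\Theta(I/K^5)$ specified below. The hypotheses make $K$ large and give $R\le K$. We identify vertices with standard basis vectors and describe each factor matrix by the unit normal to its column space.

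*The update rule.* Let $x$ be the normal of the factor matrix $P$ being sampled. The number $n_i$ of draws of vertex $i$ has mean $K(1-x(i)^2)$. The matrix $W=S^TS$ is diagonal, with
$$W(i,i)=\frac{n_i}{K(1-x(i)^2)},$$
interpreted as zero if $n_i=0$.

When $P^TWP$ is invertible, $\widetilde X=(P^TWP)^{-1}P^TWB$ has rank $R$, where $B$ is $T$ or $T^T$. The new normal $y$ is its null vector, characterized by $WBy\in\operatorname{span}(x)$. We need two cases.

- If every vertex of the mode is drawn, then $y\propto GW^{-1}x$.
- If exactly one vertex $v$ is not drawn and $x(v)\ne0$, then $y\propto Gv$. We call this a *reset at $v$*.

Every normal considered below has a *peak*, meaning a vertex $v$ with $x(v)^2>1/2$. Except with probability $2Re^{-K/16}$, all other vertices have $W(i,i)\in[1/2,2]$. We declare the run a failure if this does not hold. Otherwise an update is a reset exactly when the peak is not drawn.

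*The start.* Deleting the edge $b_0c_0$ changes $G$ by $K^{-3}$ in spectral norm. The resulting matrix has eigenvalue $1$ with eigenvector $(a_0+b_0)/\sqrt2$, and all its other eigenvalues are at most $3/4$. So the smallest singular value of $T$ is simple, and the truncated SVD is an optimal start with $\rho_*=\|G\|_2^{-2}\le1$. Its mode-2 normal is $b_0+O(K^{-3})$. The first update is thus a reset at $b_0$, except with probability $O(K^{-5})$. We count the exception as a failure.

*After a reset at $b_h$.* If $h=H$, the normal is $a_H$, and a reset at $a_H$ follows. If $h<H$, the normal is proportional to $a_h+K^{-3}c_h$. If the peak is not drawn, a reset at $a_h$ follows. The peak is drawn exactly once with probability $\Theta(K^{-5})$, and more often with probability $O(K^{-10})$.

If it is drawn once, then
$$W^{-1}x\propto\Theta(K^{-2})a_h+c_h,\qquad y\propto a_{h+1}+O(K^{-1}).$$
The next update is then a reset at $a_{h+1}$, except with probability $O(1/K)$. We count this exception, and multiple draws of $a_h$, as failures. Their total probability is $O(K^{-6})$.

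*After a reset at $a_h$.* If $h=0$, the normal is $b_0$, and a reset at $b_0$ follows. If $h\ge1$, the normal is proportional to $b_h+2K^{-1}c_{h-1}$. If the peak is not drawn, a reset at $b_h$ follows. The peak is drawn $j\ge1$ times with probability at most $(4/K)^j/j!$. For $j\le K$ this gives
$$W^{-1}x\propto\Theta(1/j)\,b_h+c_{h-1},\qquad y\propto a_h+O(jK^{-3}).$$
The next update is then a reset at $a_h$, except with probability $O(j^2K^{-5})$. We count this exception, and $j>K$, as failures. Their total probability is at most
$$\sum_{j\ge1}\frac{(4/K)^j}{j!}\,O(j^2K^{-5})+\sum_{j>K}\frac{(4/K)^j}{j!}=O(K^{-6}).$$

*The whole run.* The probability of any failure in the $2I$ updates is
$$O\big(IK^{-6}+K^{-5}+IRe^{-K/16}\big)\le0.03 .$$
Without failures, consecutive resets are at most two updates apart, and their level $h$ never decreases. From any reset at level $h<H$, one of the next two resets is at level $h+1$ with probability at least $c_2K^{-5}$, for an absolute constant $c_2>0$. The run contains at least $I/4$ consecutive trials of this kind.

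Let $H$ be the largest even integer not exceeding $c_2I/(8K^5)$. Since $I\ge CK^5$, a Chernoff bound shows that the run fails or reaches level $H$ with probability at least $0.97$. Apart from failures, the last update is a reset except with probability $O(1/K)$.

Thus, with probability at least $0.9$, the final mode-2 normal is $y=Gv/\|Gv\|$ for some $v\in\{a_H,b_H\}$. The approximation annihilates $y$ whatever the core is. Hence
$$\rho_{NI}\ge\|Ty\|^2=\|Gv\|^{-2}\ge4^H/2\ge e^{cI/K^5}\rho_* . \qquad∎$$

## Appendix B: Proof for Damped Updates

*Proof of Theorem 6.1.* The damped solution $X'$ minimizes $\|Z-\widetilde X\|^2+\epsilon\|Z-X_0\|^2$ over matrices of rank at most $R$. Substituting $\widetilde X=X+E_j$ shows that every such $Z$ satisfies
$$\|X'-X\|^2\le\|Z-X\|^2+2\langle E_j,X'-Z\rangle+\epsilon\|Z-X_0\|^2-\epsilon\|X'-X_0\|^2 .$$
Write $X'-Z=(X'-X_0)+(X_0-Z)$ and apply $2\langle E,V\rangle\le\|E\|^2/\epsilon+\epsilon\|V\|^2$ to each part. This gives
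$$\|X'-X\|^2\le\|Z-X\|^2+2\|E_j\|^2/\epsilon+2\epsilon\|Z-X_0\|^2. \tag{B.1}$$

Work on the event of Lemma A.1, where $\sum_j\eta_j^2\le\gamma^2\le\epsilon^2$. Taking $Z=X_0$ in (B.1) gives $\rho_j\le(1+2\eta_j^2/\epsilon)\rho_{j-1}$, and hence $\rho_j\le e^{2\epsilon}\rho_0$.

For $Z=X_R$ we have $\|X_R-X_0\|\le2\|X-X_0\|\le2\sqrt{\rho_{j-1}}$. Then (B.1) gives
$$\rho_j\le\rho_j^{\rm ex}+(2\eta_j^2/\epsilon+8\epsilon)\rho_{j-1}\le\rho_j^{\rm ex}+10\epsilon\rho_{j-1}. \qquad∎$$
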